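# On the length of rules needed to learn Decision Committees

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision committees are easiest to read when their votes lie in $\{-1,0,1\}$ and no rule is repeated. Under this restriction, Nock and Gascuel showed that committees of one-literal rules cannot be *pac*-learned by committees of the same kind, unless $RP=NP$. We ask how much longer the rules of the hypothesis must be for learning to become possible. We show that targets with rules of length $k$ are learnable with rules of length $K$ whenever $K>3k/2$. Conversely, a learner with $K\le 3k/2$, for any single $k$, would approximate worst-case lattice problems within a quasi-polynomial factor in quasi-polynomial time. If $K<3k/2$, both the factor and the time are polynomial. Under a standard lattice assumption, the least sufficient length is therefore $\lfloor 3k/2\rfloor+1$ for every $k$.

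## 1 Introduction

A decision committee adds up the votes of the rules that an example satisfies. Nock and Gascuel [NG95] proved that committees with rules of bounded length and real votes are learnable by linear programming. For the sake of interpretability, they then allowed only the votes $-1,0,1$ and forbade repetitions. They showed that this makes learning intractable already for rules of length one.

The ban on repetitions can be partly circumvented. The monomials $tx_i$ and $t\bar x_i$ together cast the same vote as $t$, so one more literal multiplies the available vote by about $n$. Long rules can thus imitate real votes. We determine exactly how many additional literals an efficient learner needs.

Pitt and Valiant [PV88] showed that zero-one threshold functions are hard to learn, and also that enlarging a hypothesis class can remove hardness. For committees, Nock [Noc02] proves the hardness of minimizing size. The hardness results of Bhattacharyya *et al.* [BGS18] and Tiegel [Tie23] allow hypotheses of higher degree than the target, but they need noisy labels. Our labels are noiseless.

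Square-root barriers are known for discrepancy (Charikar *et al.* [CNN11]), for the symmetric binary perceptron (Vafa and Vaikuntanathan [VV25], also from lattice assumptions), and for shortest vectors (Hair and Sahai [HS26]). Our threshold also comes from a square root, that of the $\Theta(n^k)$ possible rules. However, our constraints must be evaluations at points with only $n$ coordinates, and they must withstand a hypothesis with $\Theta(n^K)$ parameters. We know of no earlier result on the present question with $K>k$.

Section §2 gives the definitions and results. Section §3 presents the algorithm and Section §4 the reduction. Section §5 discusses larger votes and open questions.

## 2 Definitions and theoretical results

### 2.1 Notations

As in the theoretical part of [NG95], there are two classes. A committee on $\{0,1\}^n$ has a *score* $H=\sum_t v_t\,t$, where the $t$ are distinct conjunctions of literals. It answers $+$ if $H>0$, answers $-$ if $H<0$, and answers its default class if $H=0$.

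We write $T_k$ for the class $k\text{-DC}_{\{-1,0,1\}}$, in which monomials have length at most $k$ and $v_t\in\{-1,0,1\}$. A function written $g_S$ depends only on the variables in $S$. The monomials using exactly these variables are the indicators of the assignments to $S$. Hence the scores of $T_k$ are exactly the sums $\sum_{|S|\le k}g_S$ in which each $g_S$ takes values in $\{-1,0,1\}$.

A class is *pac-learnable by* another (Valiant [Val84]) if a randomized algorithm, for every target and distribution, returns with probability $1-\delta$ a member of the second class with error at most $\epsilon$. Its time must be polynomial in $n,1/\epsilon,1/\delta$. The parameters $k\ge1$, $K$ and $\beta$ are fixed, and implicit constants may depend on them.

### 2.2 Rules longer than $3k/2$ make $T_k$ learnable

**Proposition 1** *If $K>3k/2$, then $T_k$ is pac-learnable by $T_K$.*

In particular, the class shown to be hard in [NG95] is learnable with rules of two literals.

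### 2.3 Negative results for shorter rules

The problem SIVP asks for $d$ linearly independent vectors in a given $d$-dimensional lattice, with the longest as short as possible. *Quasi-polynomial* means $2^{(\log d)^{O(1)}}$.

**Proposition 2** *Let $K\ge k$ and $\beta\ge0$. Suppose that $T_k$ is pac-learnable by committees with monomials of length at most $K$ and integer votes of size $O(n^\beta)$.*

*(a) If $K+\beta<3k/2$, then SIVP can be approximated within a polynomial factor in randomized polynomial time.*

*(b) If $K+\beta=3k/2$, then SIVP can be approximated within a quasi-polynomial factor in randomized quasi-polynomial time.*

For such factors, the best known algorithms take time $2^{d/(\log d)^{O(1)}}$ (see [VV25]). Taking $\beta=0$ and using $T_K\subseteq T_{K+1}$, we obtain:

**Corollary** *Assume that SIVP cannot be approximated within any quasi-polynomial factor in randomized quasi-polynomial time. Then $T_k$ is pac-learnable by $T_K$ if and only if $K>3k/2$.*

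## 3 Learning by $T_K$: the algorithm

We prove Proposition 1, taking $K=\lfloor3k/2\rfloor+1$. Since $\log|T_K|=O(n^K)$, it suffices to find a member of $T_K$ consistent with a given sample (Blumer *et al.* [BEHW87]). Let the sample have $m\le2^n$ distinct examples, with labels $f(x)=\pm1$. Bounded $n$ is handled by exhaustive search, so assume that $n$ is large.

By linear programming, find $Q=\theta+\sum_{|t|\le k}v_t\,t$ with $|v_t|\le1$, $|\theta|\le\frac12$, and $fQ\ge\frac12$ on the sample. The score of the target, shifted by $\pm\frac12$, is feasible. Put

$$N=\binom nk,\qquad \eta=10^{-3},\qquad \lambda=(1-\eta)\binom nK\Big/N,$$

$$x_S=\prod_{i\in S}x_i,\qquad \psi_S=\prod_{i\in S}\left(x_i-\tfrac12\right).$$

We shall round $\lambda Q$ to a multilinear polynomial with integer coefficients, of the form

$$H=\lambda Q+\sum_{|S|\le k}e_S\psi_S+\sum_B\omega_B\psi_B,\qquad |e_S|\le1,\quad\omega_B\in\{-1,0,1\}.\tag{1}$$

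The sets $B$, called *blocks*, have size $k+1$, and each $k$-set lies in at most one block. Blocks are used only for $k\in\{3,5,7\}$, where $K\ge k+2$. If $|H-\lambda Q|<\lambda/2$ on the sample, then $H$ is consistent.

### 3.1 Constructing rules

**Lemma 1** *Let $s\le s'\le K$, and let $b$ be a positive integer. Consider a sum $\sum_{|S|=s}h_S$ of integer-valued functions with $|h_S|\le b\lfloor\binom n{s'}/\binom ns\rfloor$. It can be rewritten in polynomial time as a sum $\sum_{|S'|=s'}g_{S'}$ of integer-valued functions with $|g_{S'}|\le b$.*

**Proof** The inclusion graph between $s$-sets and $s'$-sets is biregular. By Hall's theorem, a matching algorithm gives each $S$ its own $\lfloor\binom n{s'}/\binom ns\rfloor$ supersets. Split $h_S$ into that many integer-valued functions bounded by $b$, and regard each as a function on one of these supersets. □

**Lemma 2** *An integer polynomial of the form (1) is the score of a member of $T_K$, which can be computed in polynomial time.*

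**Proof** Write $Q=\sum_{|S|\le k}q_S$, where $|q_\emptyset|\le\frac32$ and $|q_S|\le1$ otherwise. Let

$$R=H-\sum_B\omega_Bx_B-\sum_{|S|\le k}\lfloor\lambda q_S\rfloor .$$

Each $\psi_B-x_B$ is a sum of bounded functions on the $k$-subsets of $B$. Hence $R=\sum_{|S|\le k}r_S$ with $|r_S|=O(1)$. Since $R$ is integer-valued, its coefficient on $x_S$ is an integer of size $O(n^{k-|S|})$.

Apply Lemma 1, with $s'=k$, to each level of $R$ and to the terms $\lfloor\lambda q_S\rfloor$ with $|S|<k$. This writes $H-\sum_B\omega_Bx_B$ as a sum of integer-valued functions on $k$-sets, each bounded by

$$\lambda+O(1+\lambda/n)\le\left\lfloor\binom nK\Big/N\right\rfloor.$$

Now apply Lemma 1 with $s=k$, $s'=K$ and $b=1$. Finally add the rules $(x_B,\omega_B)$. They have length $k+1<K$, so none is a repetition. □

### 3.2 Calculation of the votes

#### 3.2.1 Independent rounding

For $s=k,k-1,\dots,0$, treat the $s$-sets independently, as follows. Let $p_S$ be the current coefficient of $x_S$. Choose $e_S$ of mean zero such that $p_S+e_S\in\{\lfloor p_S\rfloor,\lceil p_S\rceil\}$, and add $e_S\psi_S$. Apart from that of $x_S$, this changes only coefficients of lower degree.

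This is randomized rounding (Raghavan and Thompson [RT87]), carried out in the order of Babai's nearest plane algorithm [Bab86]. For earlier uses of rounding on threshold weights, see Diakonikolas *et al.* [DSTW10].

We have $|\psi_S|=2^{-|S|}$ on the cube. By Hoeffding's inequality, with probability $1-o(1)$ the levels $s<k$ contribute $O(n^{k/2})=o(\lambda)$ at all $2^n$ points.

Let $E(x)$ be $2^k$ times the remaining part of $H-\lambda Q$. It suffices to have $|E|\le M:=2^{k-1}(1-\eta)\lambda$ on the sample. Hoeffding's inequality gives $\Pr(|E(x)|>M)\le2e^{-2M^2/N}$, and

$$\frac{4M^2}{N}=(1-\eta)^4(1+o(1))\,c_k\,n^{2K-3k},\qquad c_k=\frac{4^k\,k!^3}{K!^2}.\tag{2}$$

If $k$ is even, then $2K-3k=2$, and a union bound over the cube concludes.

If $k$ is odd, then $2K-3k=1$, and the union bound works when $c_k>1.4$. We have

$$c_1=1,\quad c_3=0.96,\quad c_5>1.08,\quad c_7>1.31,\quad c_9>1.64.$$

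For odd $k\ge9$,

$$\frac{c_{k+2}}{c_k}=\frac{1024(k+1)(k+2)^3}{9(3k+5)^2(3k+7)^2}\ge\frac{1024(k+1)}{729(k+2)}>1,$$

so all these $k$ are covered.

For $k=1$, a union bound over the sample works if $m\le2^{n/2}$. Otherwise, exhaustive search in $T_1$ takes time polynomial in $m$.

#### 3.2.2 Rounding by blocks, for $k=3,5,7$

In these three cases we need a better constant, to handle samples of exponential size. We change only the rounding of level $k$.

As in Graham and Sloane [GS80], take as blocks the $(k+1)$-subsets of $\{1,\dots,n\}$ whose sum is divisible by $n$. Every $k$-set lies in at most one block, and only $O(n^{k-1})$ lie in none. The latter are rounded as before. A variable lies in at most $N/n$ blocks, and a pair of variables in $O(n^{k-2})$.

Treat the blocks independently. Let $\omega_B$ be $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. For each $k$-set $S\subset B$, integrality now requires $p_S+e_S\in\mathbb Z+\omega_B/2$. Let $\bar p_S$ be a multiple of $\frac12$ nearest to $p_S$.

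- **If** $\bar p_S\in\mathbb Z+\omega_B/2$, **then** take $p_S+e_S=\bar p_S$.
- **Else** choose $p_S+e_S\in\{\bar p_S\pm\frac12\}$ independently, with mean $2p_S-\bar p_S$.

The conditional means of $e_S$ in the two cases are opposite. Thus $\mathbb E e_S=0$, and $\mathbb Ee_S^2=\frac18-(p_S-\bar p_S)^2$.

Define a vector $\theta_B$ supported on $B$ by $\theta_{B,i}=\mathbb E(e_{B\setminus i}\mid\omega_B=0)$. Its entries have size at most $\frac14$. With $\sigma_i=2x_i-1$, block $B$ contributes $\pm(\omega_B/2+\sum_{i\in B}e_{B\setminus i}\sigma_i)$ to $E(x)$. Therefore, with $\alpha=\frac{k+2}{k+1}$,

$$\operatorname{Var}E(x)\le\frac{\alpha N}8+\sigma^{T}\Sigma\sigma+o(N),\qquad \Sigma=\sum_B\left(\theta_B\theta_B^T-2\operatorname{diag}(\theta_{B,i}^2)\right).$$

By Cauchy–Schwarz, $\Sigma\preceq\kappa I$, where $\kappa=(k-1)N/(16n)$. The diagonal of $\Sigma$ is nonpositive, and its off-diagonal part has Frobenius norm $O(n^{k-1})=O(\kappa)$. So only $O(1)$ eigenvalues exceed $\eta\kappa$.

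Let $\Pi$ project onto their eigenspaces, and put $u(x)=\|\Pi\sigma\|^2/(2n)\le\frac12$. Then

$$8\operatorname{Var}E(x)/N\le\alpha+(k-1)(u(x)+\eta/2)+o(1).$$

The independent summands of $E(x)$ are bounded, and $M=o(N)$. Bernstein's inequality and (2) give

$$\Pr(|E(x)|>M)\le2\exp\left(-\frac{0.99\,c_k\,n}{\alpha+(k-1)u(x)}\right).$$

At most $e^{(\ln2-u+o(1))n}$ points have $u(x)\ge u$. To see this, apply Hoeffding's inequality to each vector of a $1/n$-net of the unit sphere in the range of $\Pi$. This net has polynomial size.

Finally,

$$(\ln2-u)(\alpha+(k-1)u)\le\frac{((k-1)\ln2+\alpha)^2}{4(k-1)}.$$

For $k=3,5,7$, the right side is below $0.87$, $0.98$, $1.17$ respectively, hence below $0.99c_k$. Group the points by the value of $\lfloor nu(x)\rfloor$. A union bound then gives $|E|\le M$ on the whole cube, with probability $1-o(1)$.

Consistency can be checked, and the rounding repeated if it fails. This proves Proposition 1. □

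## 4 The reduction from lattice problems

Assume the learner of Proposition 2, and put $j=K-k+\beta$. Thus $j<k/2$ in case (a), and $j=k/2$ in case (b). We first use the learner to nearly solve sparse linear systems over $\mathbb Z$. We then encode a lattice problem in such systems.

### 4.1 From a learner to near-solutions

A *system of size $G$ and width $\Delta\ge2$* is a set of homogeneous linear equations with integer coefficients, subject to the following conditions.

- There are at most $\Delta G$ unknowns, of which $G$ are *marked*.
- Each equation has at most $\Delta$ unknowns, and each unknown occurs in at most $\Delta$ equations.
- Each unknown comes with an integer bound $U_i\ge1$. All bounds and coefficients have absolute value less than $2^\Delta$.

A *witness* is an integer solution $z$ with $|z_i|\le U_i$ and with all marked entries equal to $1$.

For an integer vector $w$, let $\mathrm{viol}(w)$ count the violated equations, and let $\mathrm{supp}(w)$ count the nonzero marked entries. Call $w$ a *near-solution* if $\Delta\cdot\mathrm{viol}(w)<\mathrm{supp}(w)$.

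**Proposition 3** *There are a constant $C$ and a randomized algorithm with the following property. Given a system that has a witness and satisfies $G\ge\Delta^C$, it finds with probability at least $2/3$ a near-solution with $|w_i|\le U_iG^C$. Its time is $G^{O(1)}$ in case (a), and $G^{O(1)}2^{\Delta^{O(1)}}$ in case (b).*

The proof uses a standard anti-concentration argument. Put $I=\{-2K,\dots,2K\}$.

**Lemma 3** *Let $p$ be an integer polynomial of degree at most $K$ with at least $s$ nonzero coefficients. If its variables are independent and uniform on $I$, then $|p|=\Omega(\sqrt s)$ with probability $\Omega(1)$.*

**Proof** Expand $p$ in products of the monic orthogonal polynomials of $I$. The coefficients are rationals with bounded denominators. Each product contains $O(1)$ monomials, so $\Omega(s)$ of these coefficients are nonzero. Each product has norm $\Omega(1)$, so $\mathbb Ep^2=\Omega(s)$.

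Hypercontractivity gives $\mathbb Ep^4=O((\mathbb Ep^2)^2)$ (O'Donnell [OD14], Theorem 10.21). The Paley–Zygmund inequality concludes. □

**Proof of Proposition 3**

*Small coefficients.* We first reduce to systems with coefficients in $\{0,\pm1,\pm2\}$ and a witness with entries in $\{-1,0,1\}$.

Replace each unmarked unknown by a binary expansion with as many digits as $U_i$. Each equation becomes $\sum_ic_iu_i=0$, with at most $\Delta^2$ terms. Write $c_i=\sum_{p<2\Delta}2^pc_{ip}$ with $c_{ip}\in\{-1,0,1\}$, and replace the equation by

$$\sum_ic_{ip}u_i+\kappa_p-2\kappa_{p+1}=0\qquad(0\le p<2\Delta).$$

Here $\kappa_0=\kappa_{2\Delta}=0$, and each other carry $\kappa_p$ is a sum of $\Delta^2$ new unknowns.

These equations imply the old one. The signed digits of a witness give integer carries of size at most $\Delta^2$, so a witness of the required form exists. The new width is $\Delta^{O(1)}$. A near-solution $u$ of the new system gives a near-solution of the old one, with $|w_i|\le2U_i\|u\|_\infty$.

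From now on, $\Delta$ is the new width, $D\le\Delta G$ is the number of unknowns, and $z\in\{-1,0,1\}^D$ is a witness. Identify each equation with its coefficient vector $a$. There are at most $\Delta^2G$ equations. By greedy colouring, partition them into at most $\Delta^2$ *layers*, each consisting of equations with disjoint supports.

*The target.* For $r\le k$ and $i\le D$, take $4K$ bits. Let $X_{r,i}\in I$ be their number of ones, minus $2K$. Equivalently, $X_{r,i}$ is a sum of $2K$ positive literals minus $2K$ negative literals. Call all these bits $b$, and add $k$ further bits $y$. Thus $n=4KkD+k$.

The target has default class $-$ and score

$$P(X)+\mathbf 1[\,y\text{ has even weight}\,],\qquad P(X)=\prod_{r=1}^k\langle z,X_r\rangle .$$

Expanding the product shows that it belongs to $T_k$. Its label is the sign of $P$ when $P\ne0$, and $(-1)^{|y|}$ when $P=0$.

*The examples.* Draw $X$ in one of two ways, each with probability $\frac12$. All choices are uniform.

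1. Choose marked $i_1,\dots,i_k$ and signs $\sigma_1,\dots,\sigma_k$. Put $X_{r,i_r}=\sigma_r$, and set all other entries to zero. Then $P=\prod_r\sigma_r$.
2. Choose $r$, a layer $\mathcal E$, signs $\xi_a$, and $\tau\in\{0,\dots,K\}$. Put $X_r=\tau\sum_{a\in\mathcal E}\xi_aa$, and draw the other groups from $I^D$. Then $P=0$.

Then draw a uniform encoding $b$ of $X$, and a uniform $y$. The labels can be computed without knowing $z$.

Put $L=1$ in case (a), and $L=C_1\Delta^{k+6}$ in case (b). Run the learner with $\delta=\frac13$ and $\epsilon=(2^LG)^{-C_2}$. The integer constants $C_1,C_2,C$ are chosen large, in that order. Suppose that the learner succeeds, and let $H$ be its score. Everywhere, $|H|=O(n^{K+\beta})$.

Following Minsky and Papert [MP69], symmetrize:

$$h(X)=((4K)!)^K\;\mathbb E\big(H(b,0)\mid X\big).$$

A product of $l$ distinct bits of $X_{r,i}$ has conditional mean $\binom{X_{r,i}+2K}{l}/\binom{4K}{l}$. So $h$ is an integer polynomial of degree at most $K$, with coefficients $O(n^{K+\beta})$. It can be computed in polynomial time.

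Call $X$ *good* if the conditional error given $X$ is at most $n^{-K-\beta-1}$. At a good $X$, the encodings $b$ that are misclassified for some $y$ contribute $o(1)$ to $h(X)$. The bad $X$ have total probability at most $\epsilon n^{K+\beta+1}$. In particular, every $X$ of type 1 is good.

*The score is small where $P$ vanishes.* Suppose that $P(X)=0$, and that $(b,y)$ is correctly classified for all $y$. Then

$$\sum_y|H(b,y)|=\sum_y(-1)^{|y|}H(b,y).$$

Only monomials containing all $k$ variables of $y$ contribute to the right side, and there are $O(n^{K-k})$ of them. Hence

$$|h(X)|=O(n^j)\quad\text{for every good }X\text{ of type 2}.\tag{3}$$

*Many coefficients are linear in one group.* Fix marked $i_1,\dots,i_k$. Over the corresponding points of type 1, we have $\sum_\sigma(\prod_r\sigma_r)\,h(X)>0$. Indeed, every term is at least $-o(1)$, and the terms of the non-default class are at least $1-o(1)$.

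It follows that $h$ contains a monomial $\prod_rX_{r,i_r}^{e_r}$ with all $e_r$ odd. Since $K<3k$, some $e_r$ equals $1$. The same $r$ serves for at least $G^k/k$ tuples. The algorithm tries every $r$, so we may suppose that $r=1$.

Let $\mathcal M$ be the set of monomials $\prod_{r\ge2}X_{r,i_r}^{e_r}$ with $i_r$ marked and $1\le e_r\le K$. Thus $|\mathcal M|=(KG)^{k-1}$. For $\mu\in\mathcal M$, define $w^\mu\in\mathbb Z^D$ by letting $w_i^\mu$ be the coefficient of $X_{1,i}\,\mu$ in $h$. We have shown that

$$\sum_\mu\mathrm{supp}(w^\mu)\ge G^k/k.$$

The algorithm tests all the $w^\mu$. Their entries are $G^{O(1)}$, so it remains to prove that one of them is a near-solution.

*Violations would make the score large.* Suppose that none is. Then $\sum_\mu\mathrm{viol}(w^\mu)\ge G^k/(k\Delta)$.

Call an equation *heavy* if at least $G^{k-1}/(2k\Delta^3)$ of the $w^\mu$ violate it. The other equations account for at most $G^k/(2k\Delta)$ violations. Hence there are $\Omega(G/\Delta)$ heavy equations, and some layer $\mathcal E$ contains $\Omega(G/\Delta^3)$ of them.

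Write $X'=(X_2,\dots,X_k)$, and let $g(X_1,X')$ be the part of $h$ that is homogeneous of degree one in $X_1$. The coefficient of $\mu$ in $g(a,\cdot)$ is $\langle a,w^\mu\rangle$. For a heavy $a$ and a uniform $X'$, Lemma 3 gives, with probability $\Omega(1)$,

$$|g(a,X')|\ge\zeta,\qquad\text{where }\zeta=\Omega\big(\sqrt{G^{k-1}/\Delta^3}\big).$$

By averaging, with probability $\Omega(1)$ over $X'$, this holds simultaneously for $\nu=\Omega(G/\Delta^3)$ equations of $\mathcal E$. Fix such an $X'$. Since $G\ge\Delta^C$, we have $L\le\nu$.

Split $\mathcal E$ into $L$ parts, each containing at least $\lfloor\nu/L\rfloor$ of these equations. By symmetry and the Paley–Zygmund inequality, the sum $\sum\xi_ag(a,X')$ over one part is at least $\frac12\zeta\sqrt{\lfloor\nu/L\rfloor}$ with probability at least $3/32$. The parts are independent. So, for $u=\sum_{a\in\mathcal E}\xi_aa$,

$$g(u,X')=\Omega\big(\sqrt{LG^k}/\Delta^3\big)\tag{4}$$

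with probability $2^{-O(L)}$ over $\xi$ and $X'$.

On the other hand, $g(u,X')$ is the coefficient of $\tau$ in $h(\tau u,X')$. It is therefore a fixed linear combination of the values at $\tau=0,\dots,K$. The probability that one of these points is bad is $O(\Delta^2\epsilon n^{K+\beta+1})$. By the choice of $C_2$, this is smaller than the probability of (4).

Thus (4) holds for some choice in which all these points are good. Comparing with (3), we get

$$\sqrt L\;G^{k/2}=O(\Delta^{j+3}G^j).$$

In case (a), this contradicts $G\ge\Delta^C$. In case (b), it contradicts the choice of $C_1$. □

### 4.2 From near-solutions to short vectors

We use the following theorem of Ajtai [Ajt96] and Micciancio and Regev [MR07], in the form given by Peikert [Pei16, Theorem 4.1.2].

*There is a constant $c$ such that the following holds for $q\ge Rd^c$. Suppose that an oracle, given a uniform $A\in\mathbb Z_q^{d\times d^2}$, finds with non-negligible probability a nonzero integer vector $z$ with $Az\equiv0\pmod q$ and $\|z\|_2\le R$. Then SIVP in dimension $d$ can be approximated within $Rd^{O(1)}$ in randomized polynomial time with this oracle.*

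We shall have $q<2^d$. By the pigeonhole principle, $Az\equiv0$ then has a solution with entries in $\{-1,0,1\}$ and with some $z_i=1$. We try every $i$.

Let $b$ be minus the $i$-th column of $A$. Let $A'$ consist of the other columns, followed by $-q$ times the identity matrix. For the right $i$, the equation $A'z'=b$ has an integer solution with entries of size at most $d^2$.

Conversely, any integer solution of

$$A'w=\lambda b,\qquad\lambda\ne0,\tag{5}$$

gives a nonzero solution of $Az\equiv0$ whose entries are among those of $(w,\lambda)$. So it suffices to solve (5) in small integers.

#### 4.2.1 Proof of Proposition 2(a)

Take $G$ disjoint copies of $A'w=\lambda b$, mark the copies of $\lambda$, and use the bounds $U_i=d^2$. This system has width $\Delta=2d^2$, and it has a witness. Put $G=\Delta^C$.

In a near-solution, some copy has $\lambda\ne0$ and no violated equation. Proposition 3 therefore provides the oracle in polynomial time, with $R=d^3G^C$. This is a polynomial in $d$ that does not depend on $q$, so we may take $q=\lceil Rd^c\rceil$. □

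#### 4.2.2 Proof of Proposition 2(b)

Here the time is exponential in a power of the width, so we need a system of polylogarithmic width. We obtain it from the sum-check method (Lund *et al.* [LFKN92]) and the low-degree test of Babai *et al.* [BFL91]. We prove the version of the test that we use.

Let $J=8\ell$ and $\Gamma_s=\{0,\dots,J-1\}^s$. *Quadratic* will mean of degree at most two in each variable. For $f:\Gamma_s\to\mathbb Q$, let $\rho(f)$ be the sum, over the $s$ directions, of the fraction of axis-parallel lines on which $f$ is not quadratic.

**Lemma 4** *(i) If $f:\Gamma_\ell\to\mathbb Q$ has $\rho(f)\le\frac18$, then $f$ differs from some quadratic polynomial on at most a fraction $\rho(f)$ of $\Gamma_\ell$.*

*(ii) Suppose that a quadratic polynomial takes integer values of size at most $U$ on more than a quarter of $\Gamma_\ell$. Then all its values on $\Gamma_\ell$ lie in $(J!)^{-2\ell}\mathbb Z$ and have size at most $(3J^2)^\ell U$.*

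**Proof** (i) We prove the conclusion on $\Gamma_s$ by induction on $s\le\ell$, assuming $\rho\le\frac16(1-2/J)^s$. This bound is at least $\frac18$. The case $s=0$ is trivial.

Let $\rho'$ be the contribution of the last direction to $\rho$. The slices obtained by fixing the last coordinate have average value $\rho-\rho'$. The three best slices have values summing to at most $3(\rho-\rho')$, and each has value at most $\rho J/(J-2)$.

Apply the induction hypothesis to these three slices, and interpolate along the last direction. The resulting polynomial differs from $f$ on a set of density $\mu\le\rho'+3(\rho-\rho')\le\frac12$.

On a line where $f$ is quadratic, the density $\mu'$ of this set is either $0$ or at least $1-2/J$. So $\mu'(1-\mu')\le2\mu'/J$. On any other line, $\mu'(1-\mu')\le\frac14$. The Efron–Stein inequality gives

$$\mu/2\le\mu(1-\mu)\le\rho/4+2s\mu/J\le\rho/4+\mu/4.$$

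Hence $\mu\le\rho$.

(ii) Induct on $s$, for sets of density greater than $2s/J$. At least three slices have density greater than $2(s-1)/J$. Interpolate from these slices. The Lagrange coefficients have size at most $J^2$, and their denominators divide $(J!)^2$. □

*The system.* Take $R=2^{\lceil\log^3d\rceil}$ and $q=2^{\lceil\log^4d\rceil}$. Pad $A'$ and $b$ with zeros so that rows and columns are indexed by $\{0,1\}^p$, with $p=\Theta(\log d)$. Let $\tilde A(u,v)$ and $\tilde b(u)$ be their multilinear extensions. Put $\ell=2p$ and $G=J^\ell$.

The unknowns are the entries of tables $Y,Z,F_0,\dots,F_p$, indexed by $(u,v)\in\Gamma_\ell$. The entries of $Y$ are marked. The equations are as follows.

1. All third differences of all tables along axis-parallel lines vanish.
2. The first differences of $Y$ vanish in all directions, and those of $Z$ vanish in the directions of $u$.
3. At every point, and for $1\le i\le p$,
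$$F_0=\tilde AZ,\qquad F_i=F_{i-1}|_{v_i=0}+F_{i-1}|_{v_i=1},\qquad F_p=\tilde b\,Y.$$

To obtain a witness, take $Y=1$, let $Z(u,v)$ be the multilinear extension of $z'$ at $v$, and define the $F_i$ by the recurrence. The last equation holds because both sides are multilinear in $u$ and agree at Boolean $u$.

We may use the bound $1$ for $Y$, the bound $d^2(2J)^\ell$ for $Z$, and the bound $q\,2^{O(\ell\log\ell)}$ for the $F_i$. The coefficients also obey the last bound. Each equation has at most four unknowns, and each unknown occurs in $O(\ell)$ equations. So $\Delta=\lceil\log^5d\rceil$ is a valid width, and $G\ge\Delta^C$ for large $d$.

Proposition 3 now finds a near-solution in quasi-polynomial time.

*Decoding.* Suppose that this near-solution violates $\gamma G$ equations. Then $\gamma<1/\Delta$. Each table has $\rho\le J\gamma=o(1)$. By Lemma 4(i), the tables agree with quadratic polynomials $\hat Y,\hat Z,\hat F_i$, each outside a fraction $J\gamma$ of the grid. On a slice $v_i=0$ or $v_i=1$, this fraction is at most $J^2\gamma$.

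Each relation in 2 and 3 therefore holds for these polynomials outside a fraction $O(1/J+J^2\gamma)=o(1)$ of the grid. Each relation has degree at most three in every variable. A nonzero polynomial of this kind vanishes on at most a fraction $3\ell/J=3/8$ of the grid. So all the relations hold identically.

Consequently $\hat Y$ is a constant $\lambda$, the polynomial $\hat Z$ depends only on $v$, and

$$\sum_{v\in\{0,1\}^p}\tilde A(u,v)\hat Z(v)=\lambda\,\tilde b(u).$$

The constant $\lambda$ is an entry of $Y$, so it is an integer of size at most $G^C$. It is nonzero, since otherwise at most $J\gamma G\le\Delta\gamma G$ marked entries would be nonzero. The values of $\hat Z$ on $\{0,1\}^p$ thus solve (5) over $\mathbb Q$.

The entries of $Z$ are integers of size $2^{O(\ell\log\ell)}$. By Lemma 4(ii), multiplying by $(J!)^{2\ell}$ gives an integer solution of (5) of norm $2^{O(\ell^2\log\ell)}$. For large $d$ this is at most $R$, and $q\ge Rd^c$. This provides the oracle and proves Proposition 2(b). □

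## 5 Discussion

Both proofs compare the same two quantities. The $K-k$ additional literals provide a margin of order $n^{K-k}$, while rounding $\Theta(n^k)$ votes produces noise of order $n^{k/2}$. A consistent committee with rules of length $k$ always exists. Under the lattice assumption, however, an efficient learner needs rules long enough for the margin to exceed the noise.

Length and vote size are interchangeable. Suppose that $K\ge k$, that $K+\beta>3k/2$, and that integer votes up to $n^\beta$ are allowed. Use §3.2.1 with $\lambda=\frac12\lfloor n^\beta\rfloor\binom nK/N$, and take $b=\lfloor n^\beta\rfloor$ in the last step of Lemma 2. This fits every sample with $\log m=o(n^{2(K+\beta)-3k})$.

The reduction only uses accuracies with $\log(1/\epsilon)=(\log n)^{O(1)}$. In this range, the threshold is therefore $K+\beta=3k/2$, and equality is on the hard side. For example, halfspaces with weights in $\{-1,0,1\}$ can be learned to such accuracies by halfspaces with integer weights up to $n^\beta$ exactly when $\beta>\frac12$.

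Our negative results use a stronger assumption than $RP\ne NP$, which suffices in [NG95] for $k=K=1$. We do not know whether that weaker assumption gives the whole threshold. Our algorithm may also output $\Theta(n^K)$ rules, and it remains open how few rules an efficient learner needs at the least sufficient length.
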